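# The Volumes of the Local Relaxations of the Boolean Quadric Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the boolean quadric polytope, of dimension $d:=\binom{n+1}{2}$. Let $Q_{n,k}$ be the solution set of all inequalities valid for $P_n$ that involve at most $k$ of the $n$ indices. Ko, Lee and Steingrímsson calculated the volume of $Q_{n,2}$. We determine $\mathrm{vol}(Q_{n,k})^{1/d}$ to within a factor $1+o(1)$ whenever $2\le k=o(n)$, and to within a constant factor for all $2\le k\le n$. The formula changes character when $k$ is of order $\log n$, where it involves Bessel functions. We also show that $(\mathrm{vol}(Q_{n,k})/\mathrm{vol}(P_n))^{1/d}\to1$ if and only if $k/n\to1$.

## 1. Introduction

Let $N:=\{1,\dots,n\}$. Maximizing a quadratic function of binary variables $x_i$, $i\in N$, amounts to linear optimization over the *boolean quadric polytope*

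$$P_n:=\mathrm{conv}\{(x,y):x\in\{0,1\}^n,\ y_{ij}=x_ix_j\ \ \forall\, i<j\in N\}\subset\mathbf R^d .$$

For $2\le k\le n$, let $Q_{n,k}$ consist of the points $(x,y)$ whose restriction to each set of $k$ indices lies in $P_k$. Then

$$Q_{n,2}\supseteq Q_{n,3}\supseteq\cdots\supseteq Q_{n,n}=P_n .$$

The first polytope is the standard relaxation $Q_n$, and the second adds the triangle inequalities (see Padberg (1989)). Lee and Morris (1994) proposed comparing nested bodies by $\rho(Q,P)$, the difference between the radii of balls with the volumes of $Q$ and $P$. With this aim, Ko, Lee and Steingrímsson (1997) proved that $\mathrm{vol}(Q_n)=2^{2n-d}n!/(2n)!$. In particular, $\mathrm{vol}(Q_n)^{1/d}\to1/2$.

Lee and Skipper (2020) extended that calculation to sparse graphs. At the other end of the chain, Avis, Devroye and Deza (2026) showed that $\mathrm{vol}(P_n)^{1/d}=\Theta(n^{-1/2})$, and Hansen (2026) showed that $P_n$ fills almost all of its semidefinite relaxation. Both papers work with the affinely equivalent cut polytope. The case $k=3$ corresponds to the metric polytope $\mathrm{Met}_n$. Avis, Devroye and Deza proved that $\log\mathrm{vol}(\mathrm{Met}_n)\sim-\lambda\binom n2$ for some $\lambda\in[0.7027,\log 3]$.

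Two neighboring problems have also been studied. Kozma, Meyerovitch, Peled and Samotij (2024) showed that an inscribed cube gives the leading term for the volume of the polytope of bounded metrics. Blekherman, Dey, Molinaro and Sun (2022) studied $k$-local relaxations of the semidefinite cone in terms of distance.

Here we treat the whole chain. Put

$$\kappa:=\begin{cases}k,&k\text{ odd},\\ k-1,&k\text{ even},\end{cases}\qquad \ell:=\log\frac nk,\qquad \tau:=\frac{2\ell}{k}.$$

With $K_0,K_1$ the modified Bessel functions evaluated at $\beta>0$, define $\Psi$ parametrically by

$$\tau_\beta:=\frac{K_0}{\beta K_1}-\log\frac{K_1}{K_0},\qquad \Psi(\tau_\beta):=2\beta K_1e^{\beta K_1/K_0}. \tag{1}$$

In Section 2 we prove that, as $n/k\to\infty$,

$$\mathrm{vol}(Q_{n,k})^{1/d}\sim\frac{\Psi(\tau)}{4\kappa}.$$

The case $k=2$ recovers the limit $1/2$, and the case $k=3$ gives $\lambda=\log3$. In Section 3 we consider $k$ proportional to $n$. Our results concern the $d$th root of the volume, which is what $\rho$ requires. We do not obtain exact volumes.

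## 2. The Volume of $Q_{n,k}$ for $k=o(n)$

We begin by eliminating the variables $x_i$. Let $D:=\binom n2$, and identify $\mathbf R^D$ with the symmetric $n\times n$ matrices having zero diagonal. Call such a matrix, of any order, *realizable* if its off-diagonal entries are $\mathbf E\,s_is_j$ for some random signs $s_i=\pm1$. The realizable matrices form a convex set containing $0$. Let

$$C_{n,k}:=\{r\in\mathbf R^D:\text{ the principal submatrix }r_S\text{ is realizable whenever }|S|=k\},$$

and let $c(n,k):=\mathrm{vol}(C_{n,k})^{1/D}$.

**Proposition 1.** $[-1/\kappa,1/\kappa]^D\subseteq C_{n,k}$.

*Proof:* Let $r$ lie in the cube, and let $|S|=k$. Choose a maximum matching on $S$ uniformly at random. It contains a given pair with probability $\lfloor k/2\rfloor/\binom k2=1/\kappa$. Give each matched pair $ij$ unbiased signs with correlation $\kappa r_{ij}$, and give any unmatched index an unbiased sign, all independently. Then $\mathbf E\,s_is_j=r_{ij}$. ∎

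**Proposition 2.** *Uniformly in $k$, we have $\mathrm{vol}(Q_{n,k})^{1/d}=(1+O(n^{-1}\log n))\,c(n,k)/4$.*

*Proof:* Substitute $u_i=2x_i-1$ and $r_{ij}=4y_{ij}-2x_i-2x_j+1$. This map has determinant $2^n4^D$, and the image of $Q_{n,k}$ lies in $[-1,1]^n\times C_{n,k}$.

The image contains $\{0\}\times C_{n,k}$, because we may multiply all signs by a common unbiased sign. It also contains $(u,0)$ when $\|u\|_1\le1$, as the distribution $2^{-n}(1+\sum u_is_i)$ shows. By convexity it contains $\{\|u\|_1\le1/n\}\times(1-1/n)C_{n,k}$.

Hence $\mathrm{vol}(Q_{n,k})=e^{O(n\log n)}(c(n,k)/4)^D$. The claim follows since $2/n\le c(n,k)\le2$. ∎

Next we interpret (1). Let $Z$ have density $f_\beta(z):=e^{-\beta\cosh z}/(2K_0)$, and put

$$a:=\mathbf E\,e^Z=K_1/K_0,\qquad\theta:=\frac1{\beta a},\qquad H:=-\mathbf E\log f_\beta(Z)=\log(2K_0)+\beta a .$$

Then $\tau_\beta=\theta-\log a$ and $\Psi(\tau_\beta)=e^H/\theta$. Integration by parts gives

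$$\mathbf E[Ze^Z]/a=\theta,\qquad \mathbf E[\sinh^2Z]/a^2=\theta. \tag{2}$$

**Lemma 3.** *The map $\beta\mapsto\tau_\beta$ is a decreasing bijection of $(0,\infty)$. The function $\Psi$ is continuous, with $\Psi(t)\to2$ as $t\to\infty$ and $\Psi(t)\sim\sqrt{\pi e/t}$ as $t\to0$. On any range $\beta\ge\beta_0>0$, each of $\theta$, $\tau_\beta$ and $\Psi(\tau_\beta)^{-2}$ is $\Theta(1/\beta)$, and $\mathrm{Var}(\cosh Z)=O(\beta^{-2})$.*

*Proof:* As $\beta\to0$, we have $K_0=\log(1/\beta)+O(1)$ and $\beta K_1=1+O(\beta)$. So $\theta=\log(1/\beta)+O(1)$, $\tau_\beta=\log\theta+O(1)\to\infty$, and $e^H/\theta\to2$.

As $\beta\to\infty$, we have $K_1\sim\sqrt{\pi/(2\beta)}\,e^{-\beta}$ and

$$a=1+\frac1{2\beta}-\frac1{8\beta^2}+O(\beta^{-3}).$$

So $\theta\sim1/\beta$, $\tau_\beta\sim1/(2\beta)$, and $e^H/\theta\sim\sqrt{2\pi e\beta}$. Also, by (2), $\mathrm{Var}(\cosh Z)=1+a/\beta-a^2=O(\beta^{-2})$.

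It remains to prove monotonicity. From $da/d\beta=-\mathrm{Var}(\cosh Z)$ we get $d\tau_\beta/d\beta=-\phi/(\beta a^2)$, where $\phi:=\beta a(a^2-1)-1$. At a zero of $\phi$, its derivative equals $(a^2-1)(1-2a^2)/a<0$. Since $\phi\sim1/(2\beta)$ is positive for large $\beta$, it is positive everywhere. ∎

We need two more facts about $Z$.

First, $(-\log f_\beta)''\ge\beta$. By the Brascamp–Lieb variance inequality, every exponential tilt of $f_\beta$ has variance at most $1/\beta$. So if $Y$ has density $f_\beta$, or any such tilt, then

$$\mathbf E\,e^{t(Y-\mathbf EY)}\le e^{t^2/(2\beta)}. \tag{3}$$

Second, let $\Lambda(t):=\log\mathbf E\,e^{tZ}$. The function $\mathbf E\,e^{tZ}$ is even and entire of order one, and Pólya (1926) proved that its zeros are purely imaginary. It is therefore a product of factors $1+t^2/t_j^2$ with $t_j$ real, and so

$$t\mapsto\Lambda(\sqrt t)\ \text{ is concave on }[0,\infty). \tag{4}$$

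For the lower bound on $c(n,k)$ we need a criterion for realizability. It combines two known ways of producing signs.

- **(R1)** If $R$ is positive semidefinite with unit diagonal, then the signs of a centered Gaussian vector with covariance $R$ have correlations $\frac2\pi\arcsin R_{ij}$ (see Goemans and Williamson (1995)).
- **(R2)** If $R$ is positive definite and $(R^{-1})_{ii}\le1$ for all $i$, then there are random signs with $\mathbf E\,ss^T\preceq R$. This is the covariance bound for the Gram–Schmidt walk of Harshaw, Sävje, Spielman and Zhang (2024), applied to vectors with Gram matrix $R^{-1}$.

**Lemma 4.** *For each $\epsilon\in(0,1)$ there is a $\gamma>0$ with the following property. Let $E$ be a symmetric matrix of any order with zero diagonal. If $-(1-\epsilon)I\preceq E\preceq I$ and every row of $E$ has Euclidean norm at most $\gamma$, then $(1-\epsilon)E$ is realizable.*

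*Proof:* Let $R:=I+E$ and $\delta:=\gamma^2/\epsilon\le1$. From $R^{-1}=I-E+ER^{-1}E$ we get $(R^{-1})_{ii}\le1+\delta$. By (R2), there are signs with $\Sigma:=\mathbf E\,ss^T\preceq(1+\delta)R$. The matrix $V:=(1+\delta)R-\Sigma$ is positive semidefinite, has diagonal entries $\delta$, and has operator norm $\|V\|\le4$.

Let $X:=\pi V/(2\sqrt\delta)$, with diagonal entries $x:=\pi\sqrt\delta/2$. By Schur's inequality, the $j$th entrywise power of $X$ has norm at most $x^{j-1}\|X\|$. So the entrywise sine satisfies $\|\sin X-X\|=O(\sqrt\delta)$. For small $\delta$, the matrix $(1-\sin x)I+\sin X$ is therefore positive semidefinite with unit diagonal. By (R1), there are signs with correlations $V_{ij}/\sqrt\delta$ for $i\ne j$.

Mixing the two distributions in the proportion $1:\sqrt\delta$ realizes $\frac{1+\delta}{1+\sqrt\delta}E$. This factor exceeds $1-\epsilon$ when $\gamma$ is small. ∎

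In the rest of this section, limits are taken as $n/k\to\infty$, uniformly in $k\ge2$.

**Proposition 5.** $c(n,k)\ge(1-o(1))\Psi(\tau)/\kappa$.

*Proof:* By Proposition 1 and the limit $\Psi(\infty)=2$, it suffices to treat $\tau\le T$ for an arbitrary fixed $T$. Then $k\to\infty$, so $\kappa\sim k$. Choose $\beta$ with $\tau_\beta=\tau$; it is bounded away from $0$. Fix a small $\epsilon>0$.

Let $Y\in\mathbf R^D$ have independent coordinates, each distributed as $Z$ conditioned on $|Z|\le\ell^{1/4}\beta^{-1/2}$. This condition has probability $1-o(1)$, by (3). Put $E:=(1-4\epsilon)Y/(\theta k)$.

Let $w$ be a unit vector supported on a $k$-set $S$. The conditioning can only decrease $\mathbf E\cosh(tZ)$. So (4) and Jensen's inequality give

$$\log\mathbf E\,e^{kw^TYw/2}\le\frac12\sum_{i,j\in S}\Lambda(kw_iw_j)\le\frac{k^2}2\Lambda(1)=\frac{k^2}2\log a .$$

Since $(1+\epsilon)\theta-\log a\ge(1+\epsilon)\tau$, it follows that

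$$\Pr\big(|w^TYw|\ge(1+\epsilon)\theta k\big)\le2e^{-(1+\epsilon)k\ell}.$$

There are at most $e^{k+k\ell}$ sets $S$, and the unit sphere of $\mathbf R^S$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$. As $\ell\to\infty$, with probability $1-o(1)$ every $k$-set $S$ satisfies

$$\|E_S\|\le\frac{(1-4\epsilon)(1+\epsilon)}{1-2\epsilon}\le1-\epsilon .$$

Each row of $E_S$ has squared norm at most $\ell^{1/2}/(\beta\theta^2k)$, which is $O(\ell^{-1/2})$ by Lemma 3. So Lemma 4 shows that $(1-\epsilon)E\in C_{n,k}$ with probability $1-o(1)$.

By Lemma 3, $\log f_\beta(Z)$ has bounded variance. The conditioning therefore changes its mean by $o(1)$ and keeps its variance bounded. By Chebyshev's inequality, with probability $1-o(1)$ the density of $Y$, evaluated at $Y$, is at most $e^{-D(H-o(1))}$. The set on which both events occur thus has volume at least $e^{D(H-o(1))}$.

After scaling, $c(n,k)\ge(1-5\epsilon-o(1))e^H/(\theta k)$. Now let $\epsilon\to0$. ∎

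For the upper bound we use a version of Urysohn's mean width inequality that is adapted to $f_\beta$. Write $h_\Gamma(g):=\max_{\xi\in\Gamma}\langle g,\xi\rangle$. Let $Z_e$ be independent copies of $Z$, one for each pair $e\subseteq N$. Define the random vector $g\in\mathbf R^D$ by $g_e:=\sinh(Z_e)/a$.

**Lemma 6.** *Every convex body $\Gamma\subset\mathbf R^D$ satisfies*

$$\mathrm{vol}(\Gamma)^{1/D}\le(1+1/D)\,\Psi(\tau_\beta)\,\mathbf E\,h_\Gamma(g)/D .$$

*Proof:* Let $f$ be the joint density of the $Z_e$. The sets $A_t:=\{f\ge t\}$ are convex, and $\mathrm{vol}(A_t)\le1/t$. Let $\nu$ denote the outer unit normal. The coarea formula and Minkowski's first inequality give

$$\frac{\mathbf E\,h_\Gamma(g)}\theta=\int h_\Gamma(-\nabla f)=\int_0^\infty\!\!\int_{\partial A_t}h_\Gamma(\nu)\,dt\ \ge\ D\,\mathrm{vol}(\Gamma)^{1/D}\int_0^\infty\mathrm{vol}(A_t)^{1-1/D}dt .$$

The last integral is at least $\int_0^\infty t^{1/D}\mathrm{vol}(A_t)\,dt=\frac D{D+1}\int f^{1+1/D}$. By Jensen's inequality, $\int f^{1+1/D}\ge e^{-H}$. ∎

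Let $q:=\binom k2$. A *signed $k$-set* is a vector $v\in\{0,\pm1\}^n$ with exactly $k$ nonzero entries. For $e=\{i,j\}$ put $v_e:=v_iv_j$. For any signs $s_i$, the square $(\sum v_is_i)^2$ is nonnegative, and it is at least $1$ when $k$ is odd. Hence $\kappa C_{n,k}$ is contained in

$$\Gamma_{n,k}:=\Big\{\xi\in\mathbf R^D:-\sum_ev_e\xi_e\le q\ \text{ for all signed $k$-sets }v\Big\}. \tag{5}$$

For uniformly random $v$, the vector $(v_e)$ has mean $0$ and covariance $(q/D)I$. So $\Gamma_{n,k}$ is bounded.

We now show that $g$ is close to a nonnegative combination of the normals in (5). The method is a truncated second moment, of the kind used for sparse spiked models by Perry, Wein and Bandeira (2020).

**Lemma 7.** *Fix $\epsilon\in(0,1/2)$ and $T>0$, and choose $\beta$ with $\tau_\beta=\min\{(1-2\epsilon)\tau,T\}$. Then there is a random vector $\tilde g$ with*

$$\mathbf E\,h_{\Gamma_{n,k}}(\tilde g)\le D\qquad\text{and}\qquad\mathbf E\|g-\tilde g\|_2^2=o(D\theta).$$

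*Proof:* Constants $c,C>0$ may depend on $\epsilon$ and $T$, and may change from line to line. By Lemma 3,

$$c/k\le\theta\le C\min\{1,\ell/k\},\qquad1/\beta\le C\theta. \tag{6}$$

For a signed $k$-set $v$ and $J\subseteq\mathrm{supp}\,v$, let

$$L_{v,J}:=\prod_{e\subseteq J}\frac{\exp(-v_eZ_e)}a,\qquad L_v:=L_{v,\mathrm{supp}\,v}.$$

Each factor has mean $1$. Call $v$ *good* if $L_{v,J}\le e^{(1-\epsilon)\ell|J|}$ for all $J\subseteq\mathrm{supp}\,v$. Let $\tilde L_v$ equal $L_v$ if $v$ is good, and $0$ otherwise. Averaging over all signed $k$-sets, define

$$\tilde g_e:=-\frac Dq\,\mathrm{avg}_v\big(\tilde L_vv_e\big).$$

By (5), $h_{\Gamma_{n,k}}(\tilde g)\le D\,\mathrm{avg}_v\tilde L_v$. This proves the first assertion.

*The truncation.* Under the probability measure with density $L_v$, the variables $-v_eZ_e$ for $e\subseteq\mathrm{supp}\,v$ are independent, each with density $e^zf_\beta(z)/a$. Let $|J|=j\ge2$. By (2), $\log L_{v,J}$ then has mean $\binom j2\tau_\beta\le(1-2\epsilon)\ell j$. By (3), it exceeds its mean by $\epsilon\ell j$ with probability at most $e^{-\epsilon^2\ell^2\beta}$. Summing over at most $2^k$ sets $J$ and using (6), we obtain

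$$\mathbf E(L_v-\tilde L_v)\le e^{-ck\ell}. \tag{7}$$

Note also that $e^{Ck-ck\ell}=o(\theta)$, by (6).

By (2), $\mathbf E\|g\|_2^2=D\theta$, and $\mathbf E[-v_eg_eL_v]=\theta$ for $e\subseteq\mathrm{supp}\,v$. By (3), $\mathbf E[g_e^2L_v]\le C$. So (7) and the Cauchy–Schwarz inequality give $\mathbf E\langle g,\tilde g\rangle=(1+o(1))D\theta$. It remains to show that $\mathbf E\|\tilde g\|_2^2\le(1+o(1))D\theta$.

*The second moment.* By symmetry,

$$\mathbf E\|\tilde g\|_2^2/D=\mathbf E\big[v_1v_2v_1'v_2'\,\tilde L_v\tilde L_{v'}\big], \tag{8}$$

where $v,v'$ are independent and uniform among the signed $k$-sets whose supports contain $\{1,2\}$. Let $J$ be the intersection of their supports, and write $|J|=j=i+2$. A given value of $i$ has probability at most $\binom kie^{-\ell i}$.

Given the supports, the products $\omega_p:=v_pv'_p$, $p\in J$, are independent unbiased signs. Put $A:=\mathbf E[\cosh^2Z]/a^2$, which is $1+O(\theta^2)$ by Lemma 3. Integrating over the $Z_e$ gives

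$$\mathbf E_Z[L_vL_{v'}]=\prod_{\{p,p'\}\subseteq J}(A+\theta\omega_p\omega_{p'}). \tag{9}$$

Let $\delta:=\ell^{-1/2}$. We divide (8) according to the size of $i$.

*Case $i\ge\delta/\theta$.* We have $\mathbf E_Z[\tilde L_v\tilde L_{v'}]\le e^{(1-\epsilon)\ell j}$. Indeed, goodness bounds $L_{v,J}$, and the remaining factors of $L_v$ are independent of $L_{v'}$. If $j\ge4/\epsilon$, this bound is at most $e^{(1-\epsilon/2)\ell i}$. If $j<4/\epsilon$, then (9) is bounded by a constant. Since $i\ge1$, it too is at most $e^{(1-\epsilon/2)\ell i}$ for large $\ell$.

By (6), $\binom ki\le(ek/i)^i\le(C\ell^{3/2})^i$. So these values of $i$ contribute to (8) at most

$$\sum_{i\ge\delta/\theta}e^{-\epsilon\ell i/4}\le2e^{-\epsilon\ell\delta/(4\theta)}\le\frac{8\theta}{\epsilon\ell\delta}=o(\theta).$$

*Case $i<\delta/\theta$.* Now either $j=2$ or $j\theta\le3\delta$. In both cases $\theta j^2\le Ck$. By (3) and (6), $\mathbf E_Z[L_vL_{v',J}^2]\le e^{Ck}$. Integrating out the factors of $L_{v'}$ outside $J$, and using (7) and Cauchy–Schwarz, we get

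$$\mathbf E_Z[(L_v-\tilde L_v)L_{v'}]\le e^{Ck-ck\ell}=o(\theta).$$

The same holds with $v$ and $v'$ exchanged. So we may replace $\tilde L_v\tilde L_{v'}$ by $L_vL_{v'}$.

If $j=2$, then by (9) the resulting conditional expectation in (8) is exactly $\theta$. Otherwise, put

$$W:=\sum_{\{p,p'\}\subseteq J}\omega_p\omega_{p'}=\tfrac12\Big(\big(\textstyle\sum_p\omega_p\big)^2-j\Big),\qquad b:=\mathrm{artanh}(\theta/A)=\theta+O(\theta^3).$$

By (9) and symmetry, the conditional expectation is

$$(A^2-\theta^2)^{\binom j2/2}\ \mathbf E[We^{bW}]\Big/\binom j2 .$$

The first factor is $1+O(\delta^2)$. We have $\mathbf EW=0$ and $\mathbf EW^2=\binom j2$. By Hoeffding's inequality, $W/j$ has exponential tails, uniformly in $j$. As $bj=O(\delta)$, it follows that $\mathbf E[We^{bW}]=b\binom j2+O(b^2j^3)$. So the conditional expectation is $(1+O(\delta))\theta$.

Together, the two cases bound (8) by $(1+o(1))\theta$. ∎

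**Proposition 8.** $\kappa\,c(n,k)\le\mathrm{vol}(\Gamma_{n,k})^{1/D}\le(1+o(1))\Psi(\tau)$.

*Proof:* The first inequality was noted at (5). Let $w:=\mathrm{vol}(\Gamma_{n,k})^{1/D}$. The polytope $\Gamma_{n,k}$ is invariant under permutations of $N$ and under the switchings $\xi_{ij}\mapsto s_is_j\xi_{ij}$. So its uniform distribution has mean $0$ and covariance $\sigma^2I$ for some $\sigma$. Klartag and Lehec (2025) proved that isotropic constants of convex bodies are bounded, which here says that $\sigma\le C_0w$ for an absolute constant $C_0$.

Let $\Gamma'$ be the part of $\Gamma_{n,k}$ within distance $2\sigma\sqrt D$ of the origin. By Markov's inequality it has at least $3/4$ of the volume. With $\epsilon,T,\beta$ as in Lemma 7,

$$\mathbf E\,h_{\Gamma'}(g)\le\mathbf E\,h_{\Gamma_{n,k}}(\tilde g)+2\sigma\sqrt D\;\mathbf E\|g-\tilde g\|_2\le D\big(1+o(w\sqrt\theta)\big).$$

By Lemma 3, $\Psi(\tau_\beta)\sqrt\theta=O(1)$. So Lemma 6 gives $w\le(1+o(1))\Psi(\tau_\beta)+o(w)$, that is, $w\le(1+o(1))\Psi(\tau_\beta)$.

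Finally, the continuity and the two limits in Lemma 3 show that $\Psi(\min\{(1-2\epsilon)t,T\})/\Psi(t)\to1$, uniformly in $t>0$, as $\epsilon\to0$ and $T\to\infty$. ∎

Combining Propositions 2, 5 and 8 with Lemma 3, we arrive at our main result.

**Theorem 9.** *If $2\le k=o(n)$, then*

$$\mathrm{vol}(Q_{n,k})^{1/d}=(1+o(1))\,\frac1{4\kappa}\,\Psi\Big(\frac2k\log\frac nk\Big).$$

*In particular,*

$$\mathrm{vol}(Q_{n,k})^{1/d}\sim\begin{cases}\dfrac1{2\kappa}&\text{if }k=o(\log n),\\[3mm] \sqrt{\dfrac{\pi e}{32\,k\log(n/k)}}&\text{if }k/\log n\to\infty\text{ and }k=o(n).\end{cases}$$ ∎

The map $r_{ij}\mapsto(1-r_{ij})/2$ takes $C_{n,3}$ onto $\mathrm{Met}_n$. Since $c(n,3)\to2/3$, the constant of Avis, Devroye and Deza is $\lambda=\log3$. Proposition 8 also shows that, for $k=o(n)$, the clique inequalities (5) and the bounds $0\le x_i\le1$ already give the asymptotics of Theorem 9.

**Corollary 10.** *If $2\le k=o(n)$, then $\rho(Q_{n,k},P_n)\sim n\Psi(\tau)/(8\kappa\sqrt{\pi e})$.*

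*Proof:* A ball of unit volume in $\mathbf R^d$ has radius asymptotic to $n/(2\sqrt{\pi e})$. The term $\mathrm{vol}(P_n)^{1/d}=O(n^{-1/2})$ is negligible, because $\Psi(\tau)/\kappa=\Omega((k\ell)^{-1/2})$ and $k\ell=o(n)$. ∎

The relaxation of Sherali and Adams (1990) requires in addition that the distributions on the various $k$-sets agree on their intersections. Let $S_{n,k}\subseteq Q_{n,k}$ be its projection to the variables $(x,y)$.

**Corollary 11.** *If $2\le k=o(\log n)$, then $\mathrm{vol}(S_{n,k})^{1/d}\sim1/(2\kappa)$. Moreover, as $n\to\infty$, uniformly for $2\le k\le n$,*

$$2/\pi-o(1)\le\big(\mathrm{vol}(S_{n,k})/\mathrm{vol}(Q_{n,k})\big)^{1/d}\le1 .$$

*Proof:* Consider the distribution in Proposition 1. For $J\subseteq S$, the moment $\mathbf E\prod_{i\in J}s_i$ is the sum of $\prod r_e$ over the perfect matchings of $J$, times a number depending only on $k$ and $|J|$. So these distributions agree on intersections, and the section $u=0$ of $S_{n,k}$ contains the cube.

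The distributions that (R1) assigns to the matrices $I+r_S$, for $r\in C_{n,k}$, also agree on intersections. So the section contains the image of $C_{n,k}$ under the entrywise map $\frac2\pi\arcsin$, whose Jacobian is at least $(2/\pi)^D$. (For $k=n$, this is the bound of Avis, Devroye and Deza.)

The proof of Proposition 2 applies equally to $S_{n,k}$ and its section, and both claims follow. ∎

## 3. The Volume of $Q_{n,k}$ for Large $k$

The *elliptope* is $\mathcal E_n:=\{r\in\mathbf R^D:I+r\succeq0\}$, and it contains $C_{n,n}$. We use three known facts.

- If $r$ is uniform in $\mathcal E_n$, then $I+r$ is distributed as the Gram matrix of $n$ independent uniform unit vectors in $\mathbf R^{n+1}$ (see Hansen (2026), Lemma 1).
- $\mathrm{vol}(C_{n,n})/\mathrm{vol}(\mathcal E_n)\to1$ (Hansen (2026), Theorem 6).
- $\mathrm{vol}(\mathcal E_n)^{1/D}\sim e^{1/4}\sqrt{2\pi/n}$ (Avis, Devroye and Deza (2026), Theorem 4.1).

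**Proposition 12.** *For each $\eta\in(0,1)$ there is an $\alpha>0$ such that $c(n,k)\ge(1+\alpha)\,c(n,n)$ whenever $2\le k\le(1-\eta)n$ and $n$ is sufficiently large.*

*Proof:* We map most of $\mathcal E_n$ into $C_{n,k}$ by a map that expands volume. Let $r$ be uniform in $\mathcal E_n$, and let $M:=I+r$ be the Gram matrix of $u_1,\dots,u_n$. For a fixed $z\in(0,1)$, let $G:=(M+zI)^{-1}$, and let $m>0$ solve $zm^2+zm=1$. Note that $zm\le\sqrt z$.

There is an $\epsilon=\epsilon(\eta)\in(0,1/6]$ such that the following hold with probability $1-o(1)$:

(a) $r\in C_{n,n}$;

(b) $\|M\|\le5$, and $M_S\succeq6\epsilon I$ for every $k$-set $S$;

(c) $G_{ii}=m+o(1)$, uniformly in $i$.

Statement (a) is Hansen's theorem.

For (b), obtain the $u_i$ by normalizing the rows of an $n\times(n+1)$ standard Gaussian matrix. With probability $1-o(1)$, all rows have length $(1+o(1))\sqrt n$, and the matrix has norm $(2+o(1))\sqrt n$. A given set of $k$ rows has least singular value at most $t\sqrt{n+1}$ with probability at most

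$$\Big(\frac{et(n+1)}{n-k+2}\Big)^{n-k+2}$$

(Halko, Martinsson and Tropp (2011), Proposition A.3). For small $t=t(\eta)$ this is less than $3^{-n}$, and a union bound gives (b).

For (c), the Schur complement formula gives

$$1/G_{ii}=z+z\,u_i^T\Big(zI+\sum_{j\ne i}u_ju_j^T\Big)^{-1}u_i .$$

By concentration on the sphere, all $n$ of these quadratic forms are within $o(1)$ of the normalized trace of $(zI+\sum_ju_ju_j^T)^{-1}$. That trace tends to $m$ by the Marchenko–Pastur law, and $z+zm=1/m$.

Now suppose that (a)–(c) hold. Let $F:=zG$, and let $F^\circ$ be $F$ with its diagonal replaced by zeros. Then $0\preceq F\preceq I$ and $F_{ii}\le2\sqrt z$. So the rows of $F$ have squared norm at most $2\sqrt z$. Also $I-F=MG\succeq M/6$, so $F_S\preceq(1-\epsilon)I$ for every $k$-set $S$.

Take $z$ small in terms of $\epsilon$. Then $-(1+\epsilon)F^\circ_S$ satisfies the hypotheses of Lemma 4, with $\epsilon^2$ in place of $\epsilon$. Since $(1-\epsilon^2)(1+\epsilon)\ge1+\epsilon/2$, we conclude that $-(1+\epsilon/2)F^\circ\in C_{n,k}$. By (a) and convexity, for $0<t\le1/2$,

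$$\Phi(r):=(1-t)r-t(1+\epsilon/2)F^\circ\in C_{n,k}.$$

The map $\Phi$ is smooth on all of $\mathcal E_n$. Its derivative is $\mathrm{Id}+tB$, where

$$B(X):=(1+\epsilon/2)\,z\,(GXG)^\circ-X\qquad(X\in\mathbf R^D).$$

The operator $B$ is self-adjoint, with eigenvalues in $[-1,2/z]$. So the derivative is positive definite, and $\Phi$ is injective on the convex set $\mathcal E_n$. Where (c) holds,

$$\mathrm{tr}\,B=(1+\epsilon/2)\,z\sum_{i<j}(G_{ii}G_{jj}+G_{ij}^2)-D\ \ge\ D\big((1+\epsilon/2)zm^2-1-o(1)\big).$$

Since $zm^2\ge1-\sqrt z$, this is at least $D\epsilon/4$ for small $z$ and large $n$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and taking $t:=\epsilon z^2/32$, we get

$$\log\det(\mathrm{Id}+tB)\ge D\big(t\epsilon/4-4t^2/z^2\big)=Dt\epsilon/8 .$$

Hence $\mathrm{vol}(C_{n,k})\ge(1-o(1))\,e^{Dt\epsilon/8}\,\mathrm{vol}(\mathcal E_n)$, which proves the claim. ∎

**Theorem 13.** *Uniformly for $2\le k\le n$,*

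$$\mathrm{vol}(Q_{n,k})^{1/d}=\Theta\Big(\frac1k+\frac1{\sqrt{k\log(2n/k)}}\Big),$$

*and the same holds for $S_{n,k}$. Furthermore, as $n\to\infty$, we have $(\mathrm{vol}(Q_{n,k})/\mathrm{vol}(P_n))^{1/d}\to1$ if and only if $k/n\to1$.*

*Proof:* By Lemma 3, $\Psi(t)=\Theta(1+t^{-1/2})$. So Propositions 2, 5 and 8 give the estimate for $k\le\eta n$, where $\eta>0$ is a small constant. For larger $k$, the polytope $Q_{n,k}$ lies between $P_n$ and $Q_{n,\lfloor\eta n\rfloor}$. The $d$th roots of both of these volumes are $\Theta(n^{-1/2})$. Corollary 11 transfers the estimate to $S_{n,k}$.

The "only if" statement follows from Propositions 2 and 12. For the converse, project $C_{n,k}$ onto the coordinates inside each $k$-set. Each projection lies in a copy of $C_{k,k}$, and each coordinate is used $\binom{n-2}{k-2}$ times. The uniform cover inequality of Bollobás and Thomason (1995) gives

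$$\mathrm{vol}(C_{n,k})^{\binom{n-2}{k-2}}\le\mathrm{vol}(C_{k,k})^{\binom nk},$$

that is, $c(n,k)\le c(k,k)$. By the facts quoted above, $c(k,k)/c(n,n)\sim\sqrt{n/k}\to1$ when $k/n\to1$. Proposition 2 completes the proof. ∎

Two constants remain undetermined. One is the leading constant of $\mathrm{vol}(Q_{n,k})^{1/d}$ when $k/n$ tends to a limit strictly between $0$ and $1$. The other is the factor between $2/\pi$ and $1$ in Corollary 11, when $k$ is at least of order $\log n$.
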